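\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\def\ve{\varepsilon}
\def\ii{{\rm i}}
\def\P{{\sf P}}
\def\W{\mathcal{W}_q}
\def\R{\mathcal{R}_q}

\title{Minimax estimation of a partition structure from multiple samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the ranked type frequencies of $s$ populations are independent with a common, completely unknown law, and that a sample partition of $n$ individuals is observed from each population.
We determine the minimax risk for estimating this law in the Wasserstein distance with ground metric $\ell_q$, for all $n$ and $s$ and up to constants depending on $q$, whenever $1<q<\infty$ and $q\neq3/2$.
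For $q=2$ the risk is of order $L^{-3/2}+(nL)^{-3/8}+n^{-3/4}$, where $L=1+\log s$.
Larger samples therefore improve the rate until $n$ is of order $L^3$, and beyond that only more populations do.
For the same values of $q$ we obtain a sharp form of the uniqueness in Kingman's representation theorem: the sampling formula for $n$ individuals determines the law of the frequencies with a worst-case error of order $n^{-\min\{1-1/(2q),\,2-2/q\}}$.
When $q>3/2$, this order is attained at a Poisson--Dirichlet distribution.
\\

\noindent MSC-2020. primary: 62G05. secondary: 60G09, 62C20, 62D05, 41A25.\\
key words and phrases: Exchangeable partition; Jackson's theorem; Kingman simplex; Random distribution; Sampling design.
\end{abstract}

\section{Introduction}
Let us begin with populations that contain only two types.
Suppose that $s$ coins have independent biases with a common unknown law, and that each coin is tossed $n$ times.
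A single bias can be estimated with an error of order $n^{-1/2}$, but the law of the biases can be estimated more accurately.
In the Wasserstein distance, the optimal error is of order $1/n$ when $n\lesssim\log s$ \citep{TKV}, and of order $(n\log s)^{-1/2}$ when $\log s\lesssim n\lesssim s^{2/9-\epsilon}$ \citep{VKVK}.
Thus $n$ and $s$ play different roles, and the total $ns$ does not measure the value of the data.

In genetics, ecology and Bayesian nonparametrics, the number of types is unbounded and the observation from each population is a partition.
\cite{TM} compared $s$ samples of size $n$ with one sample of size $ns$ when the ranked frequencies follow the Poisson--Dirichlet distribution ${\sf PD}(\theta)$.
They showed that either procedure can have the larger Fisher information about $\theta$.
Their comparison rests on the one-parameter model, in which the number of observed types is sufficient.

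This paper settles the corresponding question of rates with no model assumption.
By the representation theorem of \cite{K78}, every consistent sequence of exchangeable partitions, or partition structure, arises from a unique law $\Pi$ of ranked frequencies.
We estimate $\Pi$ in the Wasserstein distance built on the $\ell_q$ norm.
Throughout, put
\begin{equation}\label{expo}
L=1+\log s,\qquad \alpha=2-\frac1q,\qquad \gamma=\min\left\{1-\frac1{2q},\ 2-\frac2q\right\}.
\end{equation}
For $1<q<\infty$ with $q\ne3/2$, we show that the minimax risk is of order
\[ L^{-\alpha}+(nL)^{-\gamma/2}+n^{-\gamma} \]
for all $n$ and $s$ (Theorem \ref{minimax}).
The last term is the error that remains when the sampling formula for $n$ individuals is known exactly (Theorem \ref{ident}).
It follows that the preference between larger samples and more samples changes at $n\asymp L^{\max\{3,\,q/(q-1)\}}$ (Corollary \ref{design}).
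At $q=3/2$ and $q=\infty$ we obtain the exponents only up to an arbitrarily small loss.

The two values of $\gamma$ come from different populations.
For $q>3/2$, the hardest populations have about $\sqrt n$ types whose frequencies are spaced about $1/n$ apart, as under ${\sf PD}(\sqrt n)$.
For $q<3/2$, they have about $n^2$ types with frequencies of order $n^{-2}$.
Neither obstruction exists when the number of types is bounded.

\section{Sampling from a random discrete distribution}

\subsection{Sampling procedures}
The Kingman simplex is
\[ \nabla=\Big\{p=(p_1,p_2,\ldots):\ p_1\ge p_2\ge\cdots\ge0,\ \sum_ip_i\le1\Big\}. \]
Individuals drawn from the population $p$ are independent.
Each has type $i$ with probability $p_i$.
With the remaining probability $1-\sum_ip_i$, called the dust, it has a type shared with no other individual.
The sample partition is the ranked list of the numbers of individuals of each observed type.
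Its law for $n$ individuals is denoted by $\P_n(p)$, and expectation under this law by $E_p$.
For a finite signed measure $\Pi$ on $\nabla$, put $\P_n(\Pi)=\int\P_n(p)\Pi(dp)$.
For example, $\P_n({\sf PD}(\theta))$ is the Ewens sampling formula.

The two procedures of \cite{TM} make sense for every probability measure $\Pi$.
\begin{itemize}
\item \textbf{Sample (i)} consists of $s$ independent partitions with law $\P_n(\Pi)$, one from each of $s$ independent populations.
\item \textbf{Sample (ii)} consists of one partition with law $\P_{ns}(\Pi)$.
\end{itemize}
The second is the first with $(ns,1)$ in place of $(n,s)$, so it suffices to study Sample (i) for all pairs.

Statistics may use auxiliary randomization.
In particular, we can assign the numbers $1,\ldots,n$ uniformly at random to the places in an observed partition.
This reproduces the law of the partition of the ordered sample.
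Hence a sample can be divided into subsamples that are independent given $p$.

\begin{rem}
Besides the two-type results quoted above, there is work on smooth binomial mixing densities \citep{LK}, on finitely supported de Finetti measures \citep{WN}, and on mixtures of labelled distributions over a finite alphabet \citep{LRSS}.
\cite{HJW} estimate the ranked frequencies of one fixed population, given a bound on the number of types.
In the present problem, neither the number of types nor the support of $\Pi$ is restricted.
\end{rem}

\subsection{The Kingman simplex}\label{simplex}
Let $q>1$.
Since $p_i\le1/i$, the $\ell_q$ metric induces coordinatewise convergence on $\nabla$, and $\nabla$ is compact with diameter at most $2$.
Finitely supported probability vectors are dense in it.
The coordinates of $\P_n(p)$ span the space $\mathcal S_n$ of polynomials in the power sums $\sum_ip_i^r$, $r\ge2$, whose total degree in $p$ is at most $n$.
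In particular, they are continuous.

Our loss is the Wasserstein distance of order one,
\[ \W(\Pi,\Pi')=\inf E\|p-p'\|_q=\sup_f\int f\,d(\Pi-\Pi'), \]
where the infimum is over couplings and the supremum is over functions that are $1$-Lipschitz for $\ell_q$.
The last expression also defines $\W$ for signed measures of total mass one.
The quantities to be determined are
\[ \R(n,s)=\inf_{\hat\Pi}\sup_\Pi E\,\W(\hat\Pi,\Pi),\qquad
\Omega_q(n)=\sup\{\W(\Pi,\Pi'):\P_n(\Pi)=\P_n(\Pi')\}, \]
where $\Pi,\Pi'$ are probability measures and $\hat\Pi$ is a probability measure computed from Sample (i).
We write $\|\mu\|$ for the total mass of $|\mu|$.
The positive constants $c$ and $C$, and those implied by $\asymp$ and $\lesssim$, may change from line to line.
They depend only on $q$ and on an integer $A\ge3$, which will itself be chosen as a function of $q$.

Three counting facts will be used.
First, for $1<q<\infty$ and $0<\ve\le1$, the space $\nabla$ has an $\ve$-net $\mathcal N$ with
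\begin{equation}\label{net}
\log|\mathcal N|\le C\ve^{-1/\alpha};
\end{equation}
see Lemma \ref{cover} in the Appendix.

Second, for $\iota\in\{0,1\}^m$ consider the frequencies
\begin{equation}\label{pack}
x_i(\iota)=\frac{m+i-\iota_i}{2m^2}\in\Big[\frac1{2m},\frac1m\Big],\qquad i=1,\ldots,m.
\end{equation}
They are nondecreasing in $i$, so reversing their order gives a point of $\nabla$.
For $m\geq8$, the Varshamov--Gilbert bound \citep[Lemma 2.9]{Ts} gives at least $2^{m/8}$ words at mutual Hamming distance at least $m/8$.
Keep those with the most frequent value of $\sum_i\iota_i$.
For all $m\ge m_0$, an absolute constant, this gives a set $\mathcal C_m\subset\nabla$ whose points have the same amount of dust, with
\begin{equation}\label{sep}
|\mathcal C_m|>e^{m/16},\qquad \|p-p'\|_q\ge m^{-\alpha}/16\quad\text{for distinct }p,p'\in\mathcal C_m.
\end{equation}

Third, the number of $J$-tuples of integer partitions with total size at most $r$ is at most
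\begin{equation}\label{parts}
\inf_{\tau>0}e^{\tau r}\prod_{j\ge1}(1-e^{-\tau j})^{-J}\le\inf_{\tau>0}\exp\Big(\tau r+\frac{\pi^2J}{6\tau}\Big)\le e^{3\sqrt{Jr}}.
\end{equation}

\section{The information in one sample partition}
In this section, one sample partition is converted into a signed measure on $\nabla$ whose expectation is close to the point mass at $p$.
The bias will be of order $k^{-\gamma}$, and the main factor in the size of the measure will be $\exp(Ck^2/n)$.
A trade-off of this form is the basis of the two-type result of \citet[Proposition 4.2]{VKVK}.

\subsection{Products over all types}
We use the following standard facts \citep[Chapters 6 and 11]{Boas}.
If an entire function $g$ of exponential type at most $\lambda$ is bounded by $H$ on the real line, then
\begin{equation}\label{bern}
|g^{(r)}(z)|\le H\lambda^re^{\lambda|{\rm Im}\,z|},\qquad r\ge0.
\end{equation}
Suppose that $g$ is also even, put $v(x)=xg(\sqrt x)$, and let $m>0$.
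Lemma \ref{poisson} in the Appendix gives a function $\hat v$ such that $\hat v(0)=0$, $E\hat v(X)=v(x)$ when $X$ is Poisson with mean $mx$, and
\begin{equation}\label{hatv}
|\hat v(j)-v(j/m)|\le C\,\frac jm\,\frac{H\lambda^2}m\,e^{\lambda^2/(4m)},\qquad j=0,1,\ldots.
\end{equation}
The next lemma passes from one type to all types, with bounds that do not depend on their number.

\begin{lem}\label{product}
Let $u:[0,\infty)\to\mathbb C$ satisfy $|u|\le1$ and $u(x^2)=1+x^2b(x)$, where $b$ is a smooth even function that vanishes near $0$.
Suppose that $\|b\|_\infty\le H$ and $\|b^{(A)}\|_\infty\le H\lambda^A$, with $H,\lambda\ge1$.
Let $0<\delta\le1$ and $\kappa=\sqrt H\lambda\delta^{-2/A}$.
If $n\ge C\kappa$, there is a statistic $T$ of a sample of size $n$ such that
\[ |T|\le e^{C\kappa^2/n},\qquad \sup_{p\in\nabla}\Big|E_pT-\prod_iu(p_i)\Big|\le C\delta. \]
\end{lem}

\begin{proof}
\emph{Decomposition.}
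Take an even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$.
For $\nu\ge0$, put $\lambda_\nu=2^\nu\lambda$ and $b_\nu=b*\lambda_\nu K(\lambda_\nu\,\cdot)$.
The moments of $K$ of positive order vanish, so Taylor's formula gives $\|b-b_\nu\|_\infty\le CH2^{-A\nu}$.
Set $g_0=b_0$ and $g_\nu=b_\nu-b_{\nu-1}$.
Then $g_\nu$ is even, entire of type at most $\lambda_\nu$, and bounded on the real line by $H_\nu=C_0H2^{-A\nu}$.
Put
\[ v_\nu(x)=xg_\nu(\sqrt x),\qquad u_\nu=1+\sum_{\nu'<\nu}v_{\nu'}. \]
Since $u=u_\nu+\sum_{\nu'\ge\nu}v_{\nu'}$ and $|u|\le1$, we have
\begin{equation}\label{bands}
|v_\nu(x)|\le H_\nu x,\qquad \sum_{\nu'>\nu}|v_{\nu'}(x)|\le H_\nu x,\qquad |u_\nu(x)|\le1+2H_\nu x.
\end{equation}
Let $J\ge0$ be the least integer with $H2^{-AJ}\le\delta$.
Put $r_\nu=\lceil8H_\nu+J-\nu+\log_2(1/\delta)\rceil$ for $\nu\le J$, and $r_\nu=0$ for $\nu>J$.
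From $A\ge3$ and $4^J\le4(H/\delta)^{2/A}$, we get
\begin{equation}\label{cost}
\sum_\nu(H_\nu+r_\nu)\lambda_\nu^2\le C\lambda^2\{H+4^J\log(e/\delta)\}\le C\kappa^2.
\end{equation}

\emph{Truncation.}
Let $m=n/8$, and let $\nu_0\geq0$ be the least index with $\lambda_{\nu_0}^2>m$.
For a finitely supported probability vector $p$, expand
\[ \prod_iu(p_i)=\prod_i\Big\{u_{\nu_0}(p_i)+\sum_{\nu\ge\nu_0}v_\nu(p_i)\Big\}. \]
Let $U(p)$ be the sum of the terms that contain at most $r_\nu$ factors $v_\nu$ for every $\nu\ge\nu_0$.
Group the omitted terms by the largest $\nu$ at which this restriction fails.
Within that group the indices below $\nu$ are unrestricted, so their factors add up to $u_\nu(p_i)$.
By \eqref{bands}, the sum of the group has modulus at most
\[ e^{3H_\nu}\sum_{r>r_\nu}\frac{H_\nu^r}{r!}. \]
For $\nu\le J$, this is at most $e^{5H_\nu}2^{-r_\nu}\le\delta2^{\nu-J}$.
For $\nu>J$, it is at most $CH_\nu\le C\delta2^{-A(\nu-J)}$.
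Hence $|U(p)-\prod_iu(p_i)|\le C\delta$.

\emph{Estimation.}
Suppose first that the sample size $N$ is Poisson with mean $m$.
The type counts $X_i$ are then independent and Poisson with means $mp_i$.
In $U(p)$, replace $v_\nu(p_i)$ by $\hat v_\nu(X_i)$ and $u_{\nu_0}(p_i)$ by $\hat u(X_i)$, where $\hat u=1+\sum_{\nu<\nu_0}\hat v_\nu$.
The result $\hat U$ is unbiased for $U(p)$.
It is symmetric in the counts and unaffected by zero counts, so it depends only on the sample partition.
By \eqref{hatv}--\eqref{cost} and the choice of $\nu_0$,
\[ |\hat u(j)|\le1+C\frac jm\frac{\kappa^2}m,\qquad
|\hat v_\nu(j)|\le C\frac jm\frac{H_\nu\lambda_\nu^2}me^{\lambda_\nu^2/(4m)}\quad(\nu\ge\nu_0). \]
In each retained term, the exponential factors have product at most $\exp\{\sum_\nu r_\nu\lambda_\nu^2/(4m)\}$.
Taking out this bound and then dropping the restrictions, we obtain
\[ |\hat U|\le e^{C\kappa^2/m}\prod_i\Big(1+C\frac{X_i}m\frac{\kappa^2}m\Big)\le\exp\Big\{C_1\frac{\kappa^2}m\Big(1+\frac Nm\Big)\Big\}. \]

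Given a sample of size $n$, generate $N$ independently.
Let $T$ be $\hat U$ computed from the first $N$ individuals if $N\le n$, and let $T=0$ otherwise.
Then $|T|\le e^{C\kappa^2/n}$.
We may assume $m^2\ge\max\{1,2C_1\}\kappa^2$, so the additional bias is at most
\[ E\big[e^{(m+N)/2};N>8m\big]\le e^{-7m/2}Ee^N\le e^{-m}\le\exp(-\delta^{-2/A})\le C\delta. \]
Both $E_pT$ and $\prod_iu(p_i)$ are continuous on $\nabla$, the latter because $u=1$ near $0$.
The bias bound therefore extends to all of $\nabla$.
\end{proof}

\subsection{Smoothed numbers of types}
From here to the end of this section, let $1<q<\infty$.
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
Regard the pairs $(l,a)$, with $l\ge0$ and $1\le a\le2^l$, as a binary tree in which the parent of $(l,a)$ is $(l-1,\lceil a/2\rceil)$.
For $l\ge1$, put
\[ \varphi_{l,a}(x)=\chi(2^lx-a)-\chi(2^{l-1}x-\lceil a/2\rceil),\qquad \Phi_{l,a}(p)=\sum_i\varphi_{l,a}(p_i). \]
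The function $\varphi_{l,a}$ is bounded by $1$ in modulus and vanishes outside $(a2^{-l},(a+3)2^{-l})$.

We divide these nodes into blocks.
For $d,M\in\{1,2,4,\ldots\}$ with $dM\ge2$, the block $B=B(d,M)$ consists of the nodes with $2^l=dM$ and $M/2<a\le M$.
It describes frequencies of order $1/d$ at resolution $w=1/(dM)$.
Its functions are supported in $[1/(2d),4/d]$, and at most three are nonzero at any point.
Write $\Phi_B(p)\in\mathbb R^B$ for the corresponding vector.
At most $2d$ frequencies are at least $1/(2d)$, so $\|\Phi_B(p)\|_1\le6d$.

Define
\[ G(x)=\min\{|x|,|x|^A\},\qquad \rho_B(y)=w\Big(\min\Big\{d,\sum_aG(y_a)\Big\}\Big)^{1/q}\quad(y\in\mathbb R^B). \]
Then $\rho_B$ is even, $\rho_B(y+y')\le C\{\rho_B(y)+\rho_B(y')\}$, and $\rho_B\le\sigma_B:=wd^{1/q}$.
The power $A$ in $G$ makes small errors very cheap.
It is available because numbers of types are integers.

\begin{lem}\label{geometry}
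For all $p,p'\in\nabla$,
\[ \|p-p'\|_q\le C\sum_B\rho_B\big(\Phi_B(p)-\Phi_B(p')\big). \]
\end{lem}

\begin{proof}
Put $S_{l,a}=\sum_i\{\chi(2^lp_i-a)-\chi(2^lp_i'-a)\}$.
If $p_i>p_i'$, choose $l\geq1$ with $2\le2^l(p_i-p_i')<4$ and put $a=\lfloor2^lp_i'\rfloor+1$.
Then $2^lp_i'\le a$ and $2^lp_i\ge a+1$.
Let $i_1$ and $i_2$ be the smallest and largest indices assigned to a given node.
Monotonicity of the two sequences gives $S_{l,a}\ge i_2-(i_1-1)$.
Thus at most $\lfloor|S_{l,a}|\rfloor$ indices are assigned to it.
The case $p_i<p_i'$ is symmetric, so
\[ \|p-p'\|_q^q\le C\sum_{l,a}2^{-lq}\lfloor|S_{l,a}|\rfloor. \]

Since $\chi(x-1)=0$ on $[0,1]$, we have $S_{l,a}=\sum_{r=0}^{l-1}x_r$, where $x_r$ is the value of $\Phi(p)-\Phi(p')$ at the $r$-th ancestor of $(l,a)$.
The terms with $|x_r|<1/\{4(r+1)^2\}$ contribute less than $1/2$ in total.
If $|S_{l,a}|\ge1$, the other terms account for at least half of $|S_{l,a}|$.
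Therefore
\[ \lfloor|S_{l,a}|\rfloor\le C\sum_r(r+1)^{2A}G(x_r). \]
A node has $2^r$ descendants at distance $r$, and $\sum_r(r+1)^{2A}2^{-r(q-1)}<\infty$.
Hence
\[ \|p-p'\|_q^q\le C\sum_{l,a}2^{-lq}G\big(\Phi_{l,a}(p)-\Phi_{l,a}(p')\big). \]
The values of $G$ in one block sum to at most $12d$.
The right-hand side is thus at most $C\sum_B\rho_B(\Phi_B(p)-\Phi_B(p'))^q$, and the claim follows on taking $q$-th roots.
\end{proof}

Fix a real Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in $[-1,1]$.
Let $\xi$ have independent coordinates with density $\psi^2$.
We next imitate a noisy observation of $\Phi_B(p)$.
Recovering a vector from its phases by a Fourier transform and squaring is an idea from quantum gradient and amplitude estimation \citep{Jordan,vA}.
Here it only requires Plancherel's identity.

\begin{lem}\label{block}
Let $B=B(d,M)$, $0<t\le d$ and $0<\delta\le1$, and put
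\begin{equation}\label{kappaB}
\kappa_B=w^{-1}\max\{1,t\}^{-1/2}\min\{1,t\}^{-1}\delta^{-2/A}\ge1.
\end{equation}
Let $Q_{B,p}$ be the law of $\Phi_B(p)+t\xi$.
If $n\ge C\kappa_B$, there is a statistic $\Lambda_B$ of a sample of size $n$, whose values are signed measures of total mass one on $\mathbb R^B$, such that
\[ \|\Lambda_B\|\le3e^{C\kappa_B^2/n},\qquad \sup_{p\in\nabla}\|E_p\Lambda_B-Q_{B,p}\|\le C\delta. \]
\end{lem}

\begin{proof}
For $\tau\in[-1/t,1/t]^B$, put $u_\tau=\exp(-\ii\sum_a\tau_a\varphi_{l,a})$.
By the bounded overlap of the supports and the chain rule,
\[ \|(u_\tau-1)^{(r)}\|_\infty\le C\max\{1,t\}^{-1}(w\min\{1,t\})^{-r},\qquad 0\le r\le A. \]
The function $b(x)=(u_\tau(x^2)-1)/x^2$ is supported where $|x|\asymp d^{-1/2}$.
It therefore satisfies the assumptions of Lemma \ref{product} with
\[ H=Cd/\max\{1,t\},\qquad \lambda=M\sqrt d/\min\{1,t\}. \]
The resulting $\kappa$ is a constant multiple of $\kappa_B$.
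From $\lfloor n/2\rfloor$ individuals we obtain $T_\tau$, continuous in $\tau$ by its construction, with
\[ |T_\tau|\le e^{C\kappa_B^2/n},\qquad |E_pT_\tau-e^{-\ii\tau\cdot\Phi_B(p)}|\le C\delta. \]

Let $\Psi(y)=\prod_at^{-1/2}\psi(y_a/t)$.
Its Fourier transform $\hat\Psi$ is supported in $[-1/t,1/t]^B$.
Let $F$ be the inverse Fourier transform of $T_\tau\hat\Psi(\tau)$.
Plancherel's identity gives
\[ \|F\|_{L^2}\le e^{C\kappa_B^2/n},\qquad \|E_pF-\Psi(\cdot-\Phi_B(p))\|_{L^2}\le C\delta. \]
Compute $F_1$ and $F_2$ independently from two disjoint subsamples of size $\lfloor n/2\rfloor$.
The density ${\rm Re}(F_1\overline{F_2})$ has $L^1$ norm at most $e^{C\kappa_B^2/n}$ and expectation $|E_pF|^2$.
By the Cauchy--Schwarz inequality, this expectation is within $C\delta$ in $L^1$ of $\Psi(\cdot-\Phi_B(p))^2$, the density of $Q_{B,p}$.
Finally, add an atom at the origin to make the total mass one.
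Its expected mass is at most $C\delta$ in modulus, so both bounds follow.
\end{proof}

\subsection{Combining the scales}
We now divide the sample among the blocks.
When $q\ne3/2$, their costs decay geometrically away from one critical block, so no logarithmic factor is lost.

\begin{prop}\label{key}
Let $1<q<\infty$, $q\ne3/2$, $k\ge1$ and $n\ge Ck$.
There are a finite set $\mathcal N\subset\nabla$ and a statistic $\Lambda$ of a sample of size $n$, whose values are signed measures of total mass one on $\mathcal N$, such that
\begin{equation}\label{size}
|\mathcal N|\,\|\Lambda\|\le\exp\{C(k^2/n+k^{\gamma/\alpha})\}
\end{equation}
and, for every $p\in\nabla$ and every $1$-Lipschitz $f$,
\begin{equation}\label{bias}
\Big|E_p\int f\,d\Lambda-f(p)\Big|\le Ck^{-\gamma}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Parameters.}
Put $\ve=k^{-\gamma}$.
Let $d_*=k^{1/2}$ if $q>3/2$, and $d_*=k^2$ if $q<3/2$.
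For each block define
\[ D=\frac d{d_*},\qquad z=\frac{\sigma_B}\ve,\qquad \Xi=\max\{D,D^{-1}\}\max\{z,z^{-1}\},\qquad \omega=\Xi^{-\eta}, \]
where $\eta\in(0,1]$ is chosen below.
The values of $D$ form a geometric sequence with ratio $2$, and so do the values of $1/z$ for fixed $d$.
Hence, for each $a>0$, the sum $\sum_B\Xi^{-a}$ is bounded independently of $k$.

Call a block active if $z>\omega$.
For an active block, define $V$, $t>0$ and $\delta$ by
\[ V=\frac{z^{-q}d}M,\qquad G(t)=\omega^qV,\qquad \delta=\frac{\omega^2}z. \]
Then $t\le d$, $\delta\le\omega$, and
\begin{equation}\label{errors}
w\{MG(t)\}^{1/q}=\omega\ve,\qquad \sigma_B\delta\le\omega\ve.
\end{equation}

\emph{Total cost.}
From $w=\ve zd^{-1/q}$ and $1/M=wd$, we find
\begin{equation}\label{ids}
V=\ve d_*^{\alpha}z^{1-q}D^{\alpha},\qquad w^{-1}V^{-1/2}=k\,z^{(q-3)/2}D^{3/(2q)-1}.
\end{equation}
Here $\ve d_*^\alpha$ equals $1$ if $q>3/2$ and $k^2$ if $q<3/2$.
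In both cases $\omega^qV\ge\Xi^{-2q-1}$ and $\delta\ge\Xi^{-3}$.
Thus \eqref{kappaB} gives
\begin{equation}\label{k0}
\kappa_B\le\kappa_B^0\,\omega^{-q/2}\,\Xi^{(2q+7)/A},\qquad \kappa_B^0:=w^{-1}\max\{1,V\}^{-1/2}.
\end{equation}
We claim that every active block satisfies
\begin{equation}\label{claim}
\kappa_B^0\le k\,\Xi^{-c_1}\omega^{-C_2},
\end{equation}
where $c_1,C_2>0$ depend on $q$ but not on $A$ or $\eta$.

Suppose that $q>3/2$, so that $w^{-1}=kz^{-1}D^{1/q}$.
For $D\le1$, use $\kappa_B^0\le kz^{-1}D^{1/q}$.
For $D>1$, put $\vartheta=\min\{1/2,1/q\}$ and use
\[ \kappa_B^0\le w^{-1}V^{-\vartheta}=k\,z^{-1+\vartheta(q-1)}D^{1/q-\vartheta\alpha}. \]
Both exponents in the last expression are negative.

Suppose that $q<3/2$.
We use the second identity in \eqref{ids}, in which the exponent $c_2=3/(2q)-1$ of $D$ is positive.
Since $\omega<z=D^{1/q-1}/M$, we have $D\le\omega^{-q/(q-1)}$.
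It follows that
\[ D^{c_2}\le\max\{D,D^{-1}\}^{-c_2}\omega^{-2c_2q/(q-1)}. \]

In every case the factor involving $z$ is $z^{-c_3}$ with $0<c_3\le1$.
As $z>\omega$, it is at most $\max\{z,z^{-1}\}^{-c_3}\omega^{-2}$.
This proves \eqref{claim}.

Choose $\eta$ and $A$ so that $\eta(C_2+q/2)+(2q+7)/A\le c_1/2$.
By \eqref{k0} and \eqref{claim}, active blocks satisfy $1\le\kappa_B\le k\Xi^{-c_1/2}$.
There are therefore at most $C\log^2(2k)$ of them, and
\[ \Sigma:=\sum_{B\ {\rm active}}\kappa_B\le Ck. \]

\emph{The statistic.}
Give the active blocks disjoint subsamples of sizes $n_B=\lfloor n\kappa_B/\Sigma\rfloor$.
Since $n\ge Ck$, Lemma \ref{block} applies to each, and $\sum_B\kappa_B^2/n_B\le2\Sigma^2/n$.
Let $\mathcal N$ be the net in \eqref{net}.
Given $y=(y_B)_{B\ {\rm active}}$, take the first point $p'$ in a fixed dense sequence that minimizes
\[ \sum_{B\ {\rm active}}\rho_B(y_B-\Phi_B(p')) \]
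over $\nabla$ to within $\ve$.
Let $\pi(y)$ be a nearest point of $\mathcal N$ to $p'$.
Define $\Lambda$ as the image of $\bigotimes_{B\ {\rm active}}\Lambda_B$ under $\pi$, an empty product being a unit mass.
Then \eqref{size} follows from \eqref{net}, Lemma \ref{block} and $\log^2(2k)\le Ck^{\gamma/\alpha}$.

The inactive blocks have $\sum\sigma_B\le\ve\sum\omega\le C\ve$.
Lemma \ref{geometry} and the choice of $p'$ thus give, for all $p$ and $y$,
\begin{equation}\label{decode}
\|\pi(y)-p\|_q\le C\ve+C\sum_{B\ {\rm active}}\rho_B(y_B-\Phi_B(p)).
\end{equation}
Put $\mu_B=E_p\Lambda_B$.
By independence, $E_p\Lambda$ is the image of $\bigotimes\mu_B$, and $\prod\|\mu_B\|\le\prod(1+C\omega)\le C$.
We have $EG(t\xi_a)\le CG(t)$, so Jensen's inequality, Lemma \ref{block} and \eqref{errors} yield
\[ \int\rho_B(y_B-\Phi_B(p))\,|\mu_B|(dy_B)\le E\rho_B(t\xi)+C\sigma_B\delta\le C\omega\ve. \]
The integral of \eqref{decode} against $\bigotimes|\mu_B|$ is therefore at most $C\ve$.
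Since $\Lambda$ has total mass one, \eqref{bias} follows.
\end{proof}

\section{Comparing the sampling procedures}

\subsection{Non-asymptotic results}
We first construct the populations that are hardest when $q<3/2$.
Lower bounds by moment matching are familiar for a single population \citep{WY}, where the frequencies are drawn independently and their sum is controlled with high probability.
To make two sampling formulas exactly equal, we instead keep the sum below one with certainty and hide each rare type in a random background of more frequent types.
The interpolation at squares used below resembles the dual polynomial of \cite{Spalek}.

\begin{prop}\label{rare}
Let $1<q\le\infty$, and let $I$ be an integer with $1\le I\le n$.
There are probability measures $\Pi^+$ and $\Pi^-$ on $\nabla$ such that
\[ \W(\Pi^+,\Pi^-)\ge c(nI)^{-(1-1/q)},\qquad \|\P_n(\Pi^+)-\P_n(\Pi^-)\|\le2ne^{-2I}. \]
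If $I=n$, then $\P_n(\Pi^+)=\P_n(\Pi^-)$.
\end{prop}

\begin{proof}
Put $K=200nI$, $y_*=1/(50K)$ and $y_r=(2r-1)^2/K$ for $1\le r\le I$.
Note that $y_I\le I/(50n)$.
By Lagrange interpolation, every polynomial $b$ of degree at most $I$ with $b(0)=0$ satisfies
\begin{equation}\label{lagr}
b(y_*)=\sum_{r=1}^Ia_rb(y_r),\qquad a_r=\frac{y_*}{y_r}\prod_{j\le I,\,j\ne r}\frac{y_j-y_*}{y_j-y_r}.
\end{equation}
Differentiating $\cos(\pi x/2)=\prod_{j\ge1}\{1-x^2/(2j-1)^2\}$ at $x=2r-1$ gives
\[ \prod_{j\ge1,\,j\ne r}\Big|1-\frac{(2r-1)^2}{(2j-1)^2}\Big|=\frac{\pi(2r-1)}4. \]
The factors with $j>I$ are less than one, so $|a_r|\le(2r-1)^{-3}/32$.

Let $\mu_r=(2r-1)^{-3/2}/8$, so that $\sum_r\mu_r\le1/4$.
Let $N_r$ be independent and uniform on $\{0,\ldots,\lfloor\mu_r/y_r\rfloor\}$, and put $h=12K$.
For $0\le j\le h$, let $\Pi_j$ be the law of the population with $N_r$ types of frequency $y_r$ for each $r$, with $j$ types of frequency $y_*$, and with dust for the rest.
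As $hy_*\le1/4$, the dust is at least $1/2$.
For $0\le y\le1/2$, obtain $\Pi_j^y$ from $\Pi_j$ by turning an amount $y$ of dust into one new type.
Then $\Pi_j^{y_*}=\Pi_{j+1}$, and the uniform law of $N_r$ gives $\|\Pi_j^{y_r}-\Pi_j\|\le2y_r/\mu_r$.
Define
\[ \Gamma=\sum_{j=0}^{h-1}\sum_{r=1}^Ia_r\frac{y_*}{y_r}(\Pi_j^{y_r}-\Pi_j),\qquad \Delta=\Pi_h-\Pi_0-\Gamma. \]
The measure $\Delta$ has total mass zero, and $\|\Gamma\|\le\frac12\sum_r|a_r|/\mu_r\le1/4$.

Let $\phi$ be a function of the sample partition with $|\phi|\le1$, and put $g_j(y)=\int E_p\phi\,\Pi_j^y(dp)$.
Introducing the new type changes the law of one individual by $y$ times a signed measure of norm $2$.
Hence $g_j$ is a polynomial of degree at most $n$ whose $i$-th coefficient has modulus at most $2^i\binom ni$.
Its linear coefficient is zero, because a single individual of the new type forms a singleton, exactly as an individual from the dust does.
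Thus $b_j(y)=\{g_j(y)-g_j(0)\}/y$ vanishes at $0$, and
\[ \int E_p\phi\,\Delta(dp)=y_*\sum_{j=0}^{h-1}\Big\{b_j(y_*)-\sum_ra_rb_j(y_r)\Big\}. \]
By \eqref{lagr}, only the terms of $b_j$ of degree greater than $I$ contribute.
There are none if $I=n$.
In general, on $[0,y_I]$ their sum is at most
\[ 2n\sum_{i>I}\frac{(I/25)^i}{i!}\le2n\sum_{i>I}(e/25)^i\le2ne^{-2I} \]
in modulus.
Consequently $\|\P_n(\Delta)\|\le ne^{-2I}$.

A population in the support of $\Pi_0$ has at most $\sum_r\mu_r/y_r\le K/4$ positive frequencies.
A population in the support of $\Pi_h$ has at least $12K$ frequencies that are at least $y_*$.
The two supports are therefore at distance at least $\ve=K^{1/q}y_*$, and $7/4\le\|\Delta\|\le9/4$.
The $1$-Lipschitz function $f=\min\{\ve,{\rm dist}(\cdot,{\rm supp}\,\Pi_0)\}$ satisfies $\int f\,d\Delta\ge3\ve/4$.
The normalized positive and negative parts $\Pi^\pm=2\Delta^\pm/\|\Delta\|$ have all the stated properties.
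\end{proof}

We can now say how much a sampling formula reveals about the law of the frequencies.

\begin{thm}\label{ident}
Let $1<q<\infty$ and $q\ne3/2$.\\
(1) For all $n\ge1$, $\Omega_q(n)\asymp n^{-\gamma}$.\\
(2) If $q>3/2$ and $\theta=\lceil\sqrt n\rceil$, there is a probability measure $\Pi'$ such that $\P_n(\Pi')$ is the Ewens sampling formula with parameter $\theta$ and $\W(\Pi',{\sf PD}(\theta))\ge cn^{-\gamma}$.
\end{thm}

\begin{proof}
(1) For the upper bound we may assume that $n$ is large.
Apply Proposition \ref{key} with $k=cn$.
If $\P_n(\Pi)=\P_n(\Pi')$, then $\int f\,d\Lambda$ has the same expectation under both laws, and \eqref{bias} gives $\W(\Pi,\Pi')\le Cn^{-\gamma}$.

Proposition \ref{rare} with $I=n$ gives $\Omega_q(n)\ge cn^{-(2-2/q)}$.
Next take $m=\max\{m_0,\lceil48\sqrt n\rceil\}$.
By \eqref{sep} and \eqref{parts}, $\mathcal C_m$ has more points than there are partitions of $n$.
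Some nonzero signed measure $\Delta$ on $\mathcal C_m$ therefore has $\P_n(\Delta)=0$.
This is the dimension argument of \cite{Lorentz}.
The normalized positive and negative parts of $\Delta$ have the same sampling formula and disjoint supports.
Hence $\Omega_q(n)\ge m^{-\alpha}/16\ge cn^{-(1-1/(2q))}$.

(2) By Carath\'eodory's theorem and \eqref{parts}, there is a $\Pi'$ with at most $e^{3\theta}$ atoms and $\P_n(\Pi')=\P_n({\sf PD}(\theta))$.
We use two standard properties of ${\sf PD}(\theta)$ \citep{Watterson,Feng}.
It is the law of the ranked points of a Poisson process with intensity $\theta x^{-1}e^{-x}dx$, divided by their sum, which has mean $\theta$.
Also, its $r$ largest frequencies have a joint density bounded by $\theta^r(1-\sum_{i\le r}x_i)^{\theta-1}/(x_1\cdots x_r)$.

For a sufficiently small $c'>0$, the process has at least $\theta$ points above $c'$ with probability at least $7/8$.
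Its sum is at most $8\theta$ with probability at least $7/8$.
Thus the event $\{p_\theta\ge c_0/\theta\}$, where $c_0=c'/8$, has probability at least $3/4$.
On this event, the density of $(p_1,\ldots,p_\theta)$ is at most $(\theta^2/c_0)^\theta$.
An $\ell_q$ ball of radius $\eta\theta^{-\alpha}$ in $\mathbb R^\theta$ lies in an $\ell_1$ ball of radius $\eta/\theta$, whose volume is at most $(2e\eta/\theta^2)^\theta$.
The probability that the event occurs and $p$ is within $\eta\theta^{-\alpha}$ of an atom of $\Pi'$ is therefore at most $(2e^4\eta/c_0)^\theta$.
For a small constant $\eta$ this is at most $1/4$, and then $\W(\Pi',{\sf PD}(\theta))\ge\eta\theta^{-\alpha}/2$.
Since $\gamma=\alpha/2$, the claim follows.
\end{proof}

\begin{rem}
By the Hahn--Banach theorem, $\Omega_q(n)=2\sup_f\inf_{g\in\mathcal S_n}\|f-g\|_\infty$, where $f$ ranges over the $1$-Lipschitz functions.
Theorem \ref{ident}(1) is thus a sharp Jackson theorem for symmetric polynomials in infinitely many variables.
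For $q=2$, approximating $p$ by the ranked sample frequencies gives only $\Omega_2(n)\le2n^{-1/2}$, whereas the true order is $n^{-3/4}$.
\end{rem}

The following is our main result.

\begin{thm}\label{minimax}
Let $1<q<\infty$ and $q\ne3/2$.
For all integers $n,s\ge1$,
\[ \R(n,s)\asymp L^{-\alpha}+(nL)^{-\gamma/2}+n^{-\gamma}, \]
where $L,\alpha,\gamma$ are given in \eqref{expo} and the constants depend only on $q$.
\end{thm}

\begin{proof}
\emph{Upper bound.}
Put $k=c_*\min\{n,\sqrt{nL},L^{\alpha/\gamma}\}$.
Choose $c_*$ so small that the condition $n\geq Ck$ of Proposition \ref{key} holds and the right-hand side of \eqref{size} is at most $e^{L/4}$.
We must show that $\R(n,s)\le Ck^{-\gamma}$, which is trivial if $k<1$.
Otherwise, compute $\Lambda$ from each of the $s$ partitions and let $\bar\Lambda$ be the average.
By \eqref{bias}, $\W(E\bar\Lambda,\Pi)\le Ck^{-\gamma}$.
Bounding the variance at each point of $\mathcal N$ gives
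\[ E\,\W(\bar\Lambda,E\bar\Lambda)\le2E\|\bar\Lambda-E\bar\Lambda\|\le2e^{L/4}s^{-1/2}\le CL^{-\alpha}\le Ck^{-\gamma}. \]
Let $\hat\Pi$ be a probability measure that minimizes $\W(\cdot,\bar\Lambda)$ to within $k^{-\gamma}$.
Then $\W(\hat\Pi,\Pi)\le2\W(\bar\Lambda,\Pi)+k^{-\gamma}$, which proves the upper bound.

\emph{The lower bound $L^{-\alpha}$.}
Choose $m\asymp L$ with $|\mathcal C_m|\ge4s$, and form $2s$ disjoint pairs of its points.
Select one point from each pair by independent fair coins, and let $\Pi$ be uniform on the selected points.
Even if the $s$ populations are revealed exactly, at least $s$ pairs remain unobserved.
Switching the selection in all unobserved pairs preserves the posterior distribution and, by \eqref{sep}, moves $\Pi$ by at least $m^{-\alpha}/32$.
The Bayes risk is therefore at least $m^{-\alpha}/64\ge cL^{-\alpha}$.

\emph{The lower bound $n^{-\gamma}$.}
Le Cam's two-point inequality gives
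\begin{equation}\label{lecam}
\R(n,s)\ge\W(\Pi,\Pi')/4\quad\text{whenever}\quad\|\P_n(\Pi)-\P_n(\Pi')\|\le1/s.
\end{equation}
Hence $\R(n,s)\ge\Omega_q(n)/4\ge cn^{-\gamma}$.
This also gives the middle term when $L\ge n$.
For $L<n$, we prove separately the bounds $(nL)^{-(1-1/q)}$ and $(nL)^{-\alpha/4}$, whose maximum is $(nL)^{-\gamma/2}$.

\emph{The lower bound $(nL)^{-(1-1/q)}$.}
If $L<\log n$, this quantity is at most $e^{-(1-1/q)L}\le CL^{-\alpha}$.
Otherwise, apply Proposition \ref{rare} with $I=\min\{n,\lceil2L\rceil\}$.
The two sampling formulas are equal or differ by at most $2ne^{-4L}\le1/s$, so \eqref{lecam} applies.

\emph{The lower bound $(nL)^{-\alpha/4}$.}
If $L<n^{1/3}$, this quantity is at most $L^{-\alpha}$.
Suppose that $n^{1/3}\le L<n$.
Put $J=\lceil\sqrt{n/L}\rceil$ and $r=\lceil8L\rceil$, and let $m$ be the least multiple of $J$ that is at least $\max\{m_0,48\sqrt{Jr}\}$.
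Since $J\le2L$, we have $m\le C(nL)^{1/4}$.

Divide the indices in \eqref{pack} into $J$ consecutive cells of equal length.
By \eqref{parts}, the polynomials in $x$ of degree at most $r$ that are symmetric within each cell form a space of dimension at most $e^{3\sqrt{Jr}}<|\mathcal C_m|$.
Hence there are probability measures $\Pi,\Pi'$ with disjoint supports in $\mathcal C_m$ under which all these polynomials have equal means.
They satisfy $\W(\Pi,\Pi')\ge m^{-\alpha}/16$.
Permute the labels uniformly at random within each cell.
This does not affect the partitions, and the two laws of $x$ now have the same moments up to total degree $r$.

Consider a Poisson sample of mean size $n$ in which the labels are revealed.
The number of individuals from the dust is independent of the other counts and has the same law at every point of $\mathcal C_m$.
For $i$ in cell $j$, put $\bar x_i=(m+jm/J)/(2m^2)$ and $\zeta_i=(n/\bar x_i)^{1/2}(x_i-\bar x_i)$.
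Since $|x_i-\bar x_i|\le1/(2mJ)$ and $\bar x_i\ge1/(2m)$,
\[ \|\zeta\|_2^2\le\frac n{2J^2}\le\frac L2. \]
Take independent Poisson counts with means $n\bar x_i$ as the reference law.
The likelihood ratios of $x$ and $x'$ then have inner product $\exp\langle\zeta,\zeta'\rangle$ in $L^2$.
Expanding the exponential and using the equality of moments, we see that the squared $L^2$ distance between the two mixture densities is at most
\[ 4\sum_{j>r}\frac{(L/2)^j}{j!}\le4e^{-r}e^{eL/2}\le4e^{-6L}. \]
The Poisson sample size is independent of the population and is at least $n$ with probability at least $1/2$.
On that event, a subsample of size $n$ has law $\P_n(\Pi)$ or $\P_n(\Pi')$.
Therefore $\|\P_n(\Pi)-\P_n(\Pi')\|\le4e^{-3L}\le1/s$, and \eqref{lecam} gives $\R(n,s)\ge c(nL)^{-\alpha/4}$.
\end{proof}

\begin{rem}\label{endpoints}
The lower bounds in Theorems \ref{ident}(1) and \ref{minimax} hold, with the same proofs, for $q=3/2$ and $q=\infty$.
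Since $\W$ is nonincreasing in $q$, the upper bounds hold there with $\alpha$ and $\gamma$ decreased by any fixed small positive amount.
In particular, $\Omega_{3/2}(n)=n^{-2/3+o(1)}$ and $\Omega_\infty(n)=n^{-1+o(1)}$.
\end{rem}

\subsection{Asymptotic results}
Let $1<q<\infty$ and $q\ne3/2$, and put
\[ \beta=\frac{2\alpha}\gamma-1=\max\Big\{3,\frac q{q-1}\Big\}. \]
Table \ref{regimes} lists the three regimes of Theorem \ref{minimax}.
Sample (ii) always belongs to regime (III) with $L=1$, so its risk is bounded away from zero.
The useful comparison is therefore between different numbers of populations.

\begin{table}[ht]
\centering
\caption{Order of the minimax risk, with $L=1+\log s$}
\label{regimes}
\begin{tabular}{lccl}
\hline
setting & $\R(n,s)$ & case $q=2$ & limiting quantity\\ \hline
(I) $n\le L$ & $n^{-\gamma}$ & $n^{-3/4}$ & sample size\\
(II) $L\le n\le L^\beta$ & $(nL)^{-\gamma/2}$ & $(nL)^{-3/8}$ & both\\
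(III) $n\ge L^\beta$ & $L^{-\alpha}$ & $L^{-3/2}$ & number of populations\\ \hline
\end{tabular}
\end{table}

\begin{cor}\label{design}
Let $1<q<\infty$ and $q\ne3/2$.\\
(1) As $N\to\infty$, $\min_{ns\le N}\R(n,s)\asymp(\log N)^{-\alpha}$.
A sequence of designs with $ns\le N$ attains this order if and only if $\log s\gtrsim\log N$ and $n\gtrsim(\log N)^\beta$.\\
(2) Let $m\to\infty$, allow $n$ and $s$ to depend on $m$, and put $L=1+\log s$.
The designs $(mn,s)$ and $(n,ms)$ use the same number of individuals, and
\[ \frac{\R(mn,s)}{\R(n,ms)}\to
\begin{cases}
0&\text{if } n/L^\beta\to0\text{ and }\log m=O(L),\\
\infty&\text{if } n/L^\beta\to\infty\text{ and }(\log m)/L\to\infty.
\end{cases} \]
\end{cor}

\begin{proof}
(1) The first term in Theorem \ref{minimax} is at least $(1+\log N)^{-\alpha}$, and it is of this order exactly when $L\asymp\log N$.
The sum of the other two terms is $O(L^{-\alpha})$ exactly when $n\gtrsim L^\beta$.
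Both conditions hold for $n=\lceil(\log N)^\beta\rceil$ and $s=\lfloor N/n\rfloor$.

(2) Put $Q=(nL)^{-\gamma/2}+n^{-\gamma}$.
In the first case, $L^{-\alpha}=o(Q)$ and $\R(n,ms)\asymp Q$, while $\R(mn,s)\lesssim L^{-\alpha}+m^{-\gamma/2}Q=o(Q)$.
In the second case, $\R(n,ms)\lesssim(\log m)^{-\alpha}+Q=o(L^{-\alpha})$, while $\R(mn,s)\gtrsim L^{-\alpha}$.
\end{proof}

\section{Concluding remarks}
The reversal that \cite{TM} found for the Fisher information has a counterpart for the minimax risk over all partition structures.
Under the Euclidean metric, a survey of $N$ individuals attains the best rate with about $(\log N)^3$ individuals per population, and no smaller order suffices.
Unequal or sequentially chosen sample sizes cannot improve on the rate $(\log N)^{-\alpha}$, because the lower bound $L^{-\alpha}$ holds even when the populations are observed exactly.

The exact orders at $q=3/2$ and $q=\infty$ remain open beyond Remark \ref{endpoints}.
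Our estimator was built to establish the rates, and we make no claim about its computational efficiency.
It would be useful to know whether the nonparametric maximum likelihood estimator attains the same rates.

\appendix
\section{Appendix: Two auxiliary estimates}

\begin{lem}\label{poisson}
Let $g$ be even, entire of exponential type at most $\lambda$, and bounded by $H$ on the real line.
Let $v(x)=xg(\sqrt x)$ and $m>0$.
There is a function $\hat v$ with $\hat v(0)=0$ that satisfies \eqref{hatv} and $E\hat v(X)=v(x)$ whenever $X$ is Poisson with mean $mx$.
\end{lem}

\begin{proof}
The function $v$ is entire.
Define $\hat v$ by $e^{mx}v(x)=\sum_j\hat v(j)(mx)^j/j!$.
This gives unbiasedness and $\hat v(0)=0$.
For $j\ge1$, put $a=\sqrt{j/m}$ and $h(\phi)=g(ae^{\ii\phi/2})$.
Cauchy's formula on the circle of radius $a^2$ gives
\[ \hat v(j)=a^2\int_{-\pi}^\pi h(\phi)\mu(\phi)\,d\phi,\qquad \mu(\phi)=\frac{j!}{2\pi j^j}\exp\{je^{\ii\phi}-\ii(j-1)\phi\}. \]
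The exponential series shows that $\int\mu(\phi)d\phi=\int e^{-\ii\phi}\mu(\phi)d\phi=1$.
Stirling's bound gives $|\mu(\phi)|\le\sqrt j\,e^{-2j\sin^2(\phi/2)}$.

Since $g'(0)=0$, \eqref{bern} with $r=2$ implies $|g'(z)|\le H\lambda^2|z|e^{\lambda|{\rm Im}\,z|}$.
Both $|h'(\phi)|$ and $|h''(\phi)|$ are therefore at most $H\lambda^2a^2e^{\lambda a|\sin(\phi/2)|}$.
By Taylor's formula, for $|\phi|\le\pi$,
\[ |h(\phi)-h(0)-\ii h'(0)(e^{-\ii\phi}-1)|\le\phi^2H\lambda^2a^2e^{\lambda a|\sin(\phi/2)|}. \]
The term containing $h'(0)$ integrates to zero against $\mu$.
Using $\lambda a|\sin(\phi/2)|\le j\sin^2(\phi/2)+\lambda^2/(4m)$, we conclude that
\[ |\hat v(j)-v(j/m)|\le H\lambda^2a^4e^{\lambda^2/(4m)}\int_{-\pi}^\pi\phi^2\sqrt j\,e^{-j\phi^2/\pi^2}d\phi\le\frac CjH\lambda^2a^4e^{\lambda^2/(4m)}, \]
which is \eqref{hatv}.
\end{proof}

\begin{lem}\label{cover}
For $1<q<\infty$ and $0<\ve\le1$, there is an $\ve$-net of $(\nabla,\ell_q)$ satisfying \eqref{net}.
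\end{lem}

\begin{proof}
Put $m=\ve^{-1/\alpha}$ and $\eta=(1-1/q)/2$.
For $d=1,2,4,\ldots$, the vector $(p_i)_{d\le i<2d}$ is nonincreasing with entries in $[0,1/d]$.
We cover these vectors by $\ell_q$ balls of radius $\ve_d=\ve\min\{d/m,m/d\}^\eta$.
Put $Z_d=d^{1/q-1}/\ve_d$.

If $d<m$, then $Z_d\le m(m/d)^2$.
Round the entries down to multiples of $1/(d\lceil Z_d\rceil)$.
This leaves at most $\binom{d+\lceil Z_d\rceil}d\le\exp\{Cd\log(2m/d)\}$ monotone vectors.

If $d\ge m$, then $Z_d=m(m/d)^\eta$.
For any probability measure on the line, the monotone functions with values in $[0,1]$ can be covered by $e^{CZ}$ balls of radius $1/Z$ in $L^q$ \citep[Theorem 2.7.5]{VW}.
Applied to the uniform measure on $d$ points, this gives a cover with at most $e^{CZ_d}$ balls.
One ball suffices once $Z_d\le1$.

The product of these covers has at most $e^{Cm}$ elements and radius at most $\sum_d\ve_d\le C\ve$.
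Moving the centres into $\nabla$ at most doubles the radius, and rescaling $\ve$ gives the claim.
\end{proof}

\end{document}
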